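# The memory and sample complexity of mapping correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transition moment matrix is the Galerkin projection of a Markov transition operator onto products of at most $k$ univariate basis functions. For $k=2$, Khoo, Wang and Yang compress it into $O(d)$ numbers, treating ranks and bandwidths as constants. We determine how far any method can go. We consider reversible chains of $d$ sites with bounded finite-range single-site rates, a fixed number of bounded basis functions per site, and finite single-site state spaces of unrestricted size. The order $k$ and a small absolute accuracy are fixed.

For a product equilibrium, an orthonormal basis and a lag $1\le t\le d^2$, the worst-case cost is $\Theta(dt^{k/2})$ bits and $\Theta(t^{k/2}+\log d)$ trajectories, in spectral norm or columnwise. For a product source measure that need not be invariant, an orthonormal basis and $1\le t\le d$, the columnwise cost is $\Theta(dt^{k})$ bits and $\Theta(t^{k}+\log d)$ trajectories, even with a constant spectral gap. For an arbitrary equilibrium with gap at least $\lambda\in[d^{-2},1/4]$, storing the two-cluster matrix columnwise at the worst lag takes $d/\lambda$ bits, up to a factor $O(\log^3 d)$. The lower bounds use nearest-neighbor chains whose number of states per site is exponential in $\sqrt t$ or in $t$.

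## 1. Introduction

Galerkin methods replace the transition operator $\mathcal P_t$ of a Markov process by a matrix of time-lagged moments,
$$M^t_\mu(\psi,\psi')=\langle \psi,\mathcal P_t\psi'\rangle_\mu ,$$
which can be estimated from trajectories started in $\mu$ [3]. For systems with $d$ sites, Khoo, Wang and Yang [1] use two-cluster basis functions, so that the matrix has order $d^4$ entries. They combine a low-rank factorization with decay of correlation. With ranks and bandwidth held constant, the result occupies $O(d)$ memory. Their error analysis assumes exact entries and takes $\mu$ to be the equilibrium, while their prediction experiments use a mean-field, that is, product, measure. They list Monte Carlo error and more general measures as open directions. Later work uses connected-cluster bases [2].

Several lines of work bear on the true cost of this problem. Estimation error for a fixed basis is analyzed in [4]. When the single-site state space has fixed size, one can learn the generator instead; see [5] for a recent quantum result. Reversibility is known to give diffusive locality: static correlations decay on the scale $\lambda^{-1/2}$ [6], and the evolution of a local function is localized on the scale $\sqrt t$ [7, 8]. Bandable covariance matrices have known minimax rates [9], and subsampling is a nearly optimal entrywise sketch of the moments of a database [10]. We know of no earlier lower bound that grows with the lag for storing or estimating a transition moment matrix.

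### 1.1. Our contribution

We work with reversible finite-range chains as in [1, Section 6]. The number of basis functions per site and the absolute accuracy are fixed, and the number of states per site is unrestricted. The lower bounds apply to every storage format and every estimator.

1. **Optimal cost at a product equilibrium.** For $1\le t\le d^2$, the two-cluster matrix takes $\Theta(dt)$ bits and $\Theta(t+\log d)$ trajectories (Theorem 5.1). In the worst case, a longer lag makes the matrix harder to compress.

2. **Optimal cost under a mean-field measure.** For $1\le t\le d$ and columnwise error, the costs are $\Theta(dt^2)$ bits and $\Theta(t^2+\log d)$ trajectories, and a constant spectral gap does not reduce them (Theorem 5.2). At $t=d$, order $d^3$ bits are necessary.

3. **Nearly optimal memory at a general equilibrium.** With gap $\lambda\in[d^{-2},1/4]$ and columnwise error, $O(d\lambda^{-1}\log^3d)$ bits suffice at every lag, and order $d/\lambda$ bits are necessary at some lag (Theorem 5.3).

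Items 2 and 3 answer one question of [1] in this class. A spectral gap gives nearly linear memory at all lags under the equilibrium measure, but not under a mean-field measure. Items 1 and 2 are proved for every cluster order $k$.

### 1.2. Organization

Section 2 fixes the model and the measures of cost. Section 3 constructs the hard examples, and Section 4 develops the matching compression. Section 5 states and proves the main theorems, and Section 6 lists open questions. Two locality estimates are proved in Appendix A.

## 2. Preliminaries

Throughout, $k\ge1$, $n\ge2$, $B\ge1$ and $\kappa\ge1$ are fixed. Constants $C,c>0$ may depend on these and on the accuracy. In an error term written $O(\eta)$ or $O(\eta/d)$, the constant does not depend on $\eta$.

### 2.1. Reversible finite-state Markov process

Let $\mathcal X$ be a finite set. A *system* is an irreducible reversible Markov process on $\mathcal X^d$ with generator
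$$\mathcal L=\sum_{i=1}^d\mathcal L_i,\qquad \mathcal L_if(x)=\sum_{\alpha\in\mathcal X}r_{i,\alpha}(x)\,\big(f(\tau_{i,\alpha}x)-f(x)\big),$$
where $\tau_{i,\alpha}$ sets coordinate $i$ to $\alpha$, and with the following property.

**Assumption 2.1.** The rate $r_{i,\alpha}$ depends only on the sites in $W_i=\{i':|i'-i|\le\kappa\}$, and $\sum_\alpha r_{i,\alpha}\le1$.

Write $\pi$ for the equilibrium, $h_i=-\mathcal L_i$, $H=\sum_ih_i$ and $\mathcal P_t=e^{-tH}$. On $L^2(\pi)$ we have $0\preceq h_i\preceq2$. The operator $h_i$ annihilates functions that do not depend on $x_i$, and it commutes with $h_{i'}$ if $|i-i'|>\kappa$. The *gap* is the least nonzero eigenvalue of $H$.

### 2.2. Cluster basis

Each site has functions $\phi^i_1=1,\phi^i_2,\dots,\phi^i_n$, bounded in absolute value by $B$.

When $\mu$ is a product probability measure, not necessarily of full support, we take these functions orthonormal. The *$k$-cluster basis* then consists of the products of $\phi^i_j$, $j\ge2$, over at most $k$ distinct sites. It is orthonormal. Let $V$ be its span, and $V(I)$ the span of its members that involve only sites in $I$. The transition moment matrix is
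$$M(\psi,\psi')=\mathbb E[\psi(X_0)\psi'(X_t)],\qquad X_0\sim\mu. \tag{1}$$
Its column $\psi'$ is the projection of $\mathcal P_t\psi'$ onto $V$.

For a general equilibrium we take $k=2$ and do not assume orthonormality. There we index (1) by all $(dn)^2$ products of two univariate functions, as in [1]. This list contains the two-cluster basis above, so lower bounds carry over to it.

We need a version of Bonami's inequality [14].

**Lemma 2.2.** *If $\mu$ is a product measure and $K=B\sqrt{n-1}$, then $\|f\|_4^2\le(4K)^k\|f\|_2^2$ for $f\in V$.*

*Proof.* On one site, let $u=\sum_{j\ge2}a_j\phi_j$ and $s=\|u\|_2$. Since $|u|\le Ks$,
$$\mathbb E(a_1+u)^4\le a_1^4+6a_1^2s^2+4K|a_1|s^3+K^2s^4\le(a_1^2+4Ks^2)^2 .$$
For $f=g_1+\sum_{j\ge2}\phi^d_jg_j$, with the $g_j$ independent of $x_d$, this gives $\|f\|_4^2\le\|g_1\|_4^2+4K\sum_{j\ge2}\|g_j\|_4^2$. Now induct on $d$. ∎

### 2.3. Memory and sample complexity

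We use three measures of error:
$$\|A\|_{\rm av}=\Big(\frac1d\sum_{i=1}^d|A(\cdot,\phi_2^i)|^2\Big)^{1/2}\ \le\ \|A\|_{\rm col}=\max_{\psi}|A(\cdot,\psi)|\ \le\ \|A\|_2 .$$
Here $|\cdot|$ is the Euclidean norm. The first is the average error in predicting one observable per site. The second is the error controlled in the column compression step of [1].

A class of matrices can be *stored with $b$ bits* to error $\varepsilon$ if it is covered by $2^b$ balls of radius $\varepsilon$. It can be *learned from $N$ trajectories* if some estimator has error at most $\varepsilon$ with probability at least $2/3$ on every member.

Our estimators use only the basis values at $N$ independent pairs $(X_0,X_t)$. Our lower bounds allow the estimator to see entire paths on $[0,t]$. They also allow $N=N_{\rm src}N_{\rm traj}$ paths, with $N_{\rm traj}$ started from each of $N_{\rm src}$ independent sources, as in [1].

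*Remark 1.* Leaving $|\mathcal X|$ unrestricted models a few basis functions standing in for a continuous variable. Some growth of $|\mathcal X|$ is necessary for our lower bounds. For fixed $\mathcal X$, $\mu$ and basis, rounding the rates stores $M$ with $O(d\log(2dt))$ bits.

*Remark 2.* We use absolute errors because the list in [1] repeats the constant function $d^2$ times. Its matrix therefore has norm at least $d^2$, and a fixed relative error does not control the prediction of a given observable.

## 3. Construction of incompressible transition moment matrices

### 3.1. Overview

The construction has two steps. We first find many joint laws of two $m$-bit strings that can be told apart by their cluster moments. We then build a local dynamics that gathers $m$ input spins, applies such a law, and writes $m$ output spins.

At equilibrium this is done in time $m^2$ by a random walker, in the spirit of Bennett's Brownian computer [12]. Away from equilibrium it is done in time $m$ by a moving front. The East model [13] is the standard example in which such a front coexists with a positive gap.

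### 3.2. A large family of couplings

A *coupling* is a law $\nu$ of a pair $(u,v)$ in which $u$ and $v$ are both uniform on $\{\pm1\}^m$. Let $\nu^0$ be the independent coupling. Put $u_S=\prod_{i\in S}u_i$ and
$$\hat\nu_j=\big(\mathbb E_\nu[u_Sv_j]\big)_{|S|=k}.$$

**Lemma 3.1.** *There is $\rho=\rho(k)>0$ such that the following hold for all large $m$, with integers $cm\le m'\le m$ and $J\ge\exp(cm^k)$.*

*(a) There are couplings $\nu^a$, $a\in[J]^{m'}$, such that for $j\le m'$ the vector $\hat\nu^a_j$ depends only on $a_1,\dots,a_j$. Changing $a_j$ alone moves it by at least $\rho$.*

*(b) There are $J$ couplings $\nu\le2\nu^0$ whose vectors $\hat\nu_1$ are at distance at least $\rho$ from each other and from $0$.*

*Proof.* Choose $k$ disjoint groups of $p=\lfloor m/k\rfloor$ coordinates. There are $D=p^k$ sets $S$ with one element in each group. For $q\in\{\pm D^{-1/2}\}^D$, let $Q_q=\sum_Sq_Su_S$. Let $F_q$ be $Q_q$ clipped to $[-R,R]$, where $R=20\cdot4^k$. By Lemma 2.2,
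$$\|Q_q-F_q\|_2\le\|Q_q\|_4^2/R\le1/20 .$$

Set $m'=\lfloor10^{-6}p\rfloor$. Suppose $j\le m'$ and that $v_{<j}$ has been constructed and is uniform. Let $\mathsf E$ denote conditional expectation given $v_{<j}$, and let $u,u'$ be conditionally independent copies of $u$. Averaging over $q$ gives
$$\operatorname{avg}_q\|\mathsf EQ_q\|_2^2=D^{-1}\sum_S\mathbb E[u_Su'_S]\le\mathbb E|Y|,$$
where $Y$ is the mean of $u_iu_i'$ over the first group.

Given $v_{<j}$, the string $u$ has density at most $2^{j-1}$ with respect to the uniform law. Hence so does $(u_iu'_i)_i$, and $\mathbb Ee^{s|Y|}\le2^je^{s^2/(2p)}$ for $s>0$. Jensen's inequality yields
$$\mathbb E|Y|\le\sqrt{2j\log2/p}\le1/800 .$$
Thus at least half of all $q$ satisfy $\|\mathsf EQ_q\|_2\le1/20$. By Hoeffding's inequality, at most a fraction $e^{-D/8}$ of all $q$ lie within distance $1$ of a given one. A greedy choice gives $J=\lceil e^{D/8}/2\rceil$ such vectors at mutual distance at least $1$.

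Let $a_j$ select one of them. Given $(u,v_{<j})$, draw the sign $v_j$ with mean
$$(F_q-\mathsf EF_q)/(2R)\in[-1,1].$$
Then $\mathsf Ev_j=0$, so $v_{\le j}$ is uniform. Moreover
$$F_q-\mathsf EF_q-Q_q=(I-\mathsf E)(F_q-Q_q)-\mathsf EQ_q$$
has norm at most $1/10$. Bessel's inequality gives $|2R\hat\nu_j-q|\le1/10$, with $q$ extended by zeros.

After step $m'$, fill the remaining outputs with independent signs. This proves (a) with $\rho=0.4/R$. Stopping after the first step proves (b). ∎

### 3.3. Realization by local dynamics

In this subsection $n=2$, and $\sigma_i=\phi_2^i(x_i)$ is called the spin of site $i$. We identify $m$ *input* sites with the coordinates of $u$, and $m$ other *output* sites with those of $v$.

**Proposition 3.2.** *There is $p_0=p_0(k)>0$ with the following property. Let $m$ be large, fix a finite family of couplings containing $\nu^0$, and consider either setting:*

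- *(E) $t\ge16m^2$, there are $L=4m$ sites, $\mu=\pi$ is uniform, and the gap is at least $1/(4t)$;*
- *(MF) $5m\le t\le6m$, there are $L=2m$ sites, $\mu$ is a product measure, and the gap is at least $1/10$.*

*For each $\nu$ in the family there is a system in this setting, with $\kappa=B=1$ and total rate at most $3/4$ per site, such that*
$$\mathbb E[\sigma_S(0)\sigma_j(t)]=p(S,j)\,\hat\nu_j(S)+e_j(S),\qquad p(S,j)\ge p_0,\quad|e_j|\le p_0\rho/4 \tag{2}$$
*for every set $S$ of $k$ inputs and every output $j$. The state space, $\mu$, the basis and $p$ do not depend on $\nu$. If $\nu\le2\nu^0$, the path law on $[0,t]$ has relative entropy at most $\log4$ with respect to that for $\nu^0$.*

*Proof for (E).*

**Step 1: the system.** Let $G$ be the abelian group $\mathbb Z_L\times\{\pm1\}^{2m}$, written additively. A site has state $x_i=(\sigma_i,a_i,b_i)\in\{\pm1\}\times G\times G$. Edge $e\in[L-1]$ joins sites $e$ and $e+1$ and carries $z_e=b_e+a_{e+1}$.

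Call an edge *occupied* if its $\mathbb Z_L$ component is zero. Its other components form a *register* $(u,v)$. The slots of $u$ are labelled by the input sites $m+1,\dots,2m$, and those of $v$ by the output sites $2m+1,\dots,3m$.

Under the uniform measure, the spins and edge variables are independent and uniform. For $1<i<L$ and fixed neighbors, $x_i\mapsto(\sigma_i,z_{i-1},z_i)$ is a bijection. The following are therefore single-site moves.

- *Hop*, at rate $m^2/t$, for $1<i<L$. If exactly one of the edges $i-1,i$ is occupied, exchange $z_{i-1}$ and $z_i$. If $i$ is an input or output, also exchange $\sigma_i$ with slot $i$ of the occupied register.
- *Gate*, at rate $\delta/t$, for $i>3m$, where $\delta\le1$ is chosen below. If edge $i-1$ is occupied, replace its register $(u,v)$ by $(u',v')$ with probability $4^m\nu(u,v')\nu(u',v)$.
- *Refresh*, at rate $1/(4t)$. Resample $x_i$ uniformly.

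A hop is an involution, and the other two kernels are symmetric. So the process is reversible for the uniform measure. The refresh moves alone give the gap $1/(4t)$.

**Step 2: the moments.** Condition on all clock rings and on the history of the $\mathbb Z_L$ components of the edges. The law of these data does not depend on $\nu$. Given them, the spins and register bits start independent and uniform. Hops permute bits with the same label, and refreshes replace bits by new ones.

Let $N_g$ count the gate moves that act on an occupied edge. Given the occupation history, $N_g$ is Poisson with mean $\Lambda=(\delta/t)\int_0^tn_s\,ds$. Here $n_s$, the number of occupied edges $e\ge3m$, has law $\mathrm{Bin}(m,1/L)$. Hence
$$\mathbb EN_g\le1,\qquad \mathbb P(N_g\ge2)\le\mathbb E\Lambda^2\le\delta^2 .$$
Let $e_j$ be the contribution of $\{N_g\ge2\}$ to (2). By Bessel's inequality each conditional column has norm at most $1$, so $|e_j|\le\delta^2$.

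Let $A_{S,j}$ be the event that $N_g=1$, that the initial spins of $S$ are in the register on which the gate acts, and that the bit it writes in slot $j$ is the spin of site $j$ at time $t$. This event is determined by the conditioning data. On it, the conditional moment is $\hat\nu_j(S)$.

Elsewhere on $\{N_g\le1\}$, the conditional moment is zero. Indeed, if $\sigma_j(t)$ did not come from the gate, it is independent of the initial inputs. If it did, some initial spin of $S$ missed the gate, and that spin is independent of all other factors. This gives the identity in (2) with $p(S,j)=\mathbb P(A_{S,j})$.

**Step 3: a lower bound on $p$.** With probability $(1-1/L)^{L-1}\ge1/e$, exactly one edge is initially occupied. The hop clocks then drive a stationary simple random walk $Y$ on $[L-1]$ from this edge.

Call a refresh *harmful* if it occurs at an endpoint of $Y_s$, occurs in $S\cup\{j\}$, or creates an occupied edge. Given $Y$, harmful refreshes have intensity at most $(k+5)/(4t)$. If none occurs, $N_g=1$, and $Y_0,Y_t\le m$, then $A_{S,j}$ holds. Therefore
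$$p(S,j)\ge e^{-2-(k+5)/4}\,\delta\int_0^1\mathbb P(Y_0\le m,\ Y_{st}\ge3m,\ Y_t\le m)\,ds .$$
The integral depends only on $m$. It has a positive limit, because $Y_{st}/m$ converges to a stationary reflected Brownian motion on $[0,4]$. Thus $p\ge c_1\delta$ with $c_1=c_1(k)>0$. Take $\delta=\min(1,c_1\rho/4)$ and $p_0=c_1\delta$.

Finally, if $\nu\le2\nu^0$, the gate kernel is at most four times that for $\nu^0$. The log-likelihood ratio of the path together with its clocks is then at most $N_g\log4$. This gives the entropy bound. ∎

*Proof for (MF).*

**Step 1: an irreversible process.** A site is in one of three stages. In stage 0 it holds a spin. In stage 1 it holds a spin and a register in $\{\pm1\}^m$. Stage 2 is a single state, where we set $\phi_2=0$. Under $\mu$, all sites are in stage 0 with independent uniform spins. The first $m$ sites are inputs and the last $m$ are outputs. There are two moves, and site 1 ignores the condition on the left neighbor.

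- At rate $1/2$, a site in stage 0 whose left neighbor is in stage 1 enters stage 1 and copies that neighbor's register. Site 1 starts from the all-ones register. An input site writes its spin into its own slot. Site $m+1$ replaces the copied string $u$ by $v\sim\nu(\cdot\mid u)$. Each output site takes its own slot of $v$ as its new spin.
- At rate $1/8$, a site in stage 0 or 1 whose left neighbor is in stage 2 enters stage 2.

The stages evolve independently of the spins. So the identity in (2) holds with $e_j=0$, where $p(S,j)$ is the probability that output $j$ is in stage 1 at time $t$.

Let $T_i$ and $T_i'$ be the successive passage times of the two families of clocks. They are independent sums of $i$ exponential variables with means $2$ and $8$. The event that $T_{i+1}<T_i'$ for all $i\ge1$ has probability $p_*>0$, since the difference is a random walk with positive drift. On this event, site $i$ is in stage 1 during $[T_i,T_i')$. By the law of large numbers,
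$$T_{2m}<5m\le t\le6m<T'_{m+1}$$
with probability tending to one. So we may take $p_0=p_*/2$.

**Step 2: restoring reversibility.** For each move of rate $r$ that raises the stage by $s$, add the reverse move at rate $r\zeta^s$. The new process is irreducible, and it is reversible for $\pi(x)\propto\zeta^{-\sum_i\operatorname{stage}(x_i)}$.

At $\zeta=0$, the generator is triangular when states are ordered by total stage. One diagonal entry is zero. All others are at most $-1/8$, because the leftmost site outside stage 2 can always enter it. By continuity, a small $\zeta>0$ gives gap at least $1/10$, total rate at most $3/4$, and (2).

The relative entropy of two path laws with rates $r,r^0$ is
$$\mathbb E\int_0^t\sum\big(r\log(r/r^0)-r+r^0\big)\,ds,$$
where the sum is over moves from $X_s$. If $\nu\le2\nu^0$, each activation of site $m+1$ contributes at most $\log2$, and there are at most $1+O(\zeta)$ activations in expectation. Reverse moves contribute $O(\zeta)$. The total is at most $\log 4$ for small $\zeta$. ∎

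## 4. Optimal compression of transition moment matrix

If correlations have range $\ell$, there are about $d\ell^{2k-1}$ entries whose sites are all within that range. We show that $d\ell^k$ bits suffice. In Sections 4.1 and 4.2, $\mu$ is a product measure, and we write
$$(\ell,\|\cdot\|_*)=\begin{cases}(\sqrt t,\ \|\cdot\|_2)&\text{in the equilibrium case, where }\mu=\pi,\\ (t,\ \|\cdot\|_{\rm col})&\text{in the mean-field case, where }\mu\text{ is any product measure.}\end{cases}$$

### 4.1. Storing and estimating a local submatrix

Let $M_I$ be the principal submatrix of $M$ belonging to $V(I)$.

We use the theorem of Batson, Spielman and Srivastava [11]. If $\Sigma=\sum_jv_jv_j^T$ is an $r\times r$ matrix and $0<\eta<1$, there are weights $s_j\ge0$, of which $O(r/\eta^2)$ are nonzero, with
$$(1-\eta)\Sigma\preceq\sum_js_jv_jv_j^T\preceq(1+\eta)\Sigma .$$

**Lemma 4.1.** *Let $|I|\le m$. To error $O(\eta)$ in $\|\cdot\|_*$, the matrix $M_I$ can be stored with $Cm^{k+1}$ bits. It can be estimated to the same error, with probability $1-\alpha$, from $C(m^k+\log(1/\alpha))$ trajectories.*

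*Proof.* The dimension of $V(I)$ is $D\le(mn)^k$. We have $\|A\|_*=\sup f^TAg$, where $f$ is a unit vector. The vector $g$ is a unit vector in the equilibrium case and a coordinate vector in the mean-field case.

*Storage.* Round the values of $\phi_j^i$, $i\in I$, $j\ge2$, at times $0$ and $t$ to $\pm B$, independently and without bias. Let $\xi,\xi'\in\mathbb R^D$ be the cluster products of the rounded values at the two times. Then $\mathbb E\xi\xi'^T=M_I$.

The matrix $\mathbb E\xi\xi^T$ is diagonal with entries at most $B^{2k}$. In the equilibrium case the same holds for $\xi'$. So in both cases $\mathbb E(f^T\xi)^2$ and $\mathbb E(g^T\xi')^2$ are at most $B^{2k}$.

Apply [11] to the second moment matrix of $(\xi,\xi')$. We obtain $CD$ weighted outcomes with
$$\Big\|\sum_jw_j\xi_j\xi_j'^T-M_I\Big\|_*\le\eta B^{2k}.$$
Each outcome is specified by at most $2mn$ signs. The weights sum to at most $2$, since $\xi$ has a coordinate equal to $1$. Rounding each weight to $C\log(2D)$ bits adds error at most $\eta$.

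*Estimation.* By Lemma 2.2, the variable $f(X_0)g(X_t)$ has bounded variance. The median-of-means estimator [15] finds its mean $f^TM_Ig$ to within $\eta$, with failure probability at most $2e^{-cN}$. Apply it to all pairs $f,g$, with each unit sphere replaced by a $1/4$-net of size at most $9^D$. Output any matrix that agrees with all these estimates to within $\eta$. If every estimate succeeds, such a matrix exists and has error at most $4\eta$. ∎

### 4.2. Reconstruction from local submatrices

The next lemma allows the chain to be cut in arbitrarily many places at once. The localization estimates in [7, 8] start from a local function. Here the function is arbitrary away from the cuts, and the bound does not depend on their number.

**Lemma 4.2 (Diffusive decoupling).** *Let $\pi$ be a product measure, $Z\subset[d]$ and $H'=\sum_{i\notin Z}h_i$. If $f$ depends only on sites at distance at least $w+\kappa$ from $Z$, then*
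$$\|e^{-tH}f-e^{-tH'}f\|_2\le10\kappa\sqrt{2\kappa+1}\,\frac{\sqrt t}{w}\,\|f\|_2 .$$

The proof is in Appendix A.1.

**Proposition 4.3.** *Let $1\le\ell\le d$ and $0<\eta<1$. There are at most $Cd/\ell$ fixed intervals $I$, each of length at most $C\ell$, such that approximations of all $M_I$ to error $\eta$ determine $M$ to error $O(\eta)$. Both errors are measured in $\|\cdot\|_*$.*

*Proof in the equilibrium case.* We average over shifted partitions, as in the tapering method of [9]. Let $q=\lceil k/\eta^2\rceil$. Choose $w=\lceil C\sqrt t\rceil\ge2\kappa$ so that the factor in Lemma 4.2 is at most $\eta$. Divide $[d]$ into consecutive segments of length $4w$, the last possibly shorter.

For $a\in[q]$, delete the segments whose index is congruent to $a$ modulo $q$, and call the remaining maximal intervals *cores*. Let $\Pi_a$ project onto the basis functions that avoid the deleted segments. A basis function meets a deleted segment for at most $k$ values of $a$. Since $\|M\|_2\le1$,
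$$\Big\|M-\frac1q\sum_a\Pi_aM\Pi_a\Big\|_2\le2\sqrt{k/q}\le2\eta. \tag{3}$$

Fix $a$. Place a cut in the middle of each deleted segment between two cores, and let $Z$ consist of the $i$ for which $W_i$ crosses a cut. Then $e^{-tH'}$ is a tensor product over the pieces between cuts. Each factor fixes constants and preserves mean-zero functions. Hence
$$\Pi_ae^{-tH'}\Pi_a=\Pi_a\bigotimes_{I\text{ core}}(1\oplus K_I)\,\Pi_a, \tag{4}$$
where the contraction $K_I$ is the compression of $e^{-tH'}$ to the mean-zero part of $V(I)$.

By Lemma 4.2, the left side of (4) is within $\eta$ of $\Pi_aM\Pi_a$. By the same lemma, $K_I$ is within $2\eta$ of the mean-zero block $\widetilde K_I$ of the given approximation to $M_I$. The tensor product is block diagonal according to the set of cores involved, and only sets of at most $k$ cores survive $\Pi_a$. So replacing each $K_I$ by $\widetilde K_I$ changes (4) by at most $(1+2\eta)^k-1$. Together with (3), this shows that
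$$\widetilde M=\frac1q\sum_a\Pi_a\bigotimes_{I}(1\oplus\widetilde K_I)\,\Pi_a$$
has error $O(\eta)$. ∎

*Proof in the mean-field case.* Drive the process by independent rate-one marked clocks at the sites. A *chain* is a sequence of rings at decreasing times in $[0,t]$, with successive sites at distance at most $\kappa$. The expected number of chains of length $j$ from a given site is at most $((2\kappa+1)t)^j/j!$. Choose $j=\lceil Ct\rceil$ so that this is at most $\eta$, and set $w=\kappa j$.

Split the sites of a basis function $\psi$ into groups $A$ at every gap larger than $2w$, and write $\psi=\prod_A\psi_A$. The $w$-neighborhoods $U_A$ of the groups are disjoint intervals of length at most $2kw+1$.

Let $Y_A=\psi_A(X_t)$ if no chain of length $j$ starts in $A$, and $Y_A=0$ otherwise. It depends only on the initial state and the clocks in $U_A$. Hence $u_A=\mathbb E[Y_A\mid X_0]$ satisfies
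$$\|\mathcal P_t\psi_A-u_A\|_\infty=O(\eta),\qquad\Big\|\mathcal P_t\psi-\prod_Au_A\Big\|_\infty=O(\eta).$$
Let $\Pi$ and $\Pi_U$ be the projections onto $V$ and $V(U)$. Basis coefficients factor over disjoint sets of sites, so $\Pi\prod_Au_A=\Pi\prod_A\Pi_{U_A}u_A$. The $L^2(\mu)$ norms factor as well. Therefore
$$\Pi\mathcal P_t\psi=\Pi\prod_A\big(\Pi_{U_A}\mathcal P_t\psi_A\big)+O(\eta)\quad\text{in }L^2(\mu),$$
and this remains true if each factor is changed by $\eta$ in $L^2(\mu)$. Each factor is part of a column of $M_I$ whenever $I\supset U_A$. A family of $Cd/t$ overlapping intervals of length $Ct$ contains every $U_A$ in one of its members. ∎

### 4.3. Decay of correlation at a general equilibrium

For a non-product equilibrium we use the following estimate, proved in Appendix A.2. Its static scale $\lambda^{-1/2}$ is due to Gosset and Huang [6]. We need it for two-time observables, uniformly in the lag.

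**Lemma 4.4.** *Suppose the gap is at least $\lambda\in(0,1]$, and set $\theta^2=\lambda/(96\kappa^2(\kappa+1))$. Let $f_1,g_1$ depend on sites $\le a$, and let $f_2,g_2$ depend on sites $\ge a+w$. If all four are bounded by $1$ and $X_0\sim\pi$, then for every $t\ge0$,*
$$\big|\operatorname{Cov}\big(f_1(X_0)g_1(X_t),\ f_2(X_0)g_2(X_t)\big)\big|\le64\,d\,\lambda^{-1}e^{-\theta w}.$$

## 5. Theoretical results

### 5.1. Main results

All three theorems concern the systems of Section 2.1 and the bases of Section 2.2, with $|\mathcal X|$ unrestricted. The upper bounds hold for every fixed error $\varepsilon>0$. The lower bounds hold for some error $\varepsilon_0>0$ that depends only on $k$.

**Theorem 5.1 (Product equilibrium).** *Let $\mu=\pi$ be a product measure and $1\le t\le d^2$.*

*(a) To error $\varepsilon$ in $\|\cdot\|_2$, the matrix $M$ can be stored with $Cdt^{k/2}$ bits and learned from $C(t^{k/2}+\log d)$ trajectories.*

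*(b) Error $\varepsilon_0$ in $\|\cdot\|_{\rm av}$ requires $cdt^{k/2}$ bits. Error $\varepsilon_0$ in $\|\cdot\|_{\rm col}$ requires $c(t^{k/2}+\log d)$ trajectories. Both hold already for nearest-neighbor systems with uniform equilibrium and gap at least $1/(4t)$.*

**Theorem 5.2 (Mean-field measure).** *Let $\mu$ be a product measure, not necessarily invariant, and $1\le t\le d$.*

*(a) To error $\varepsilon$ in $\|\cdot\|_{\rm col}$, the matrix $M$ can be stored with $Cdt^{k}$ bits and learned from $C(t^{k}+\log d)$ trajectories.*

*(b) Error $\varepsilon_0$ in $\|\cdot\|_{\rm av}$ requires $cdt^{k}$ bits. Error $\varepsilon_0$ in $\|\cdot\|_{\rm col}$ requires $c(t^{k}+\log d)$ trajectories. Both hold already for nearest-neighbor systems with gap at least $1/10$.*

**Theorem 5.3 (General equilibrium).** *Let $k=2$ and $\mu=\pi$, and consider systems with gap at least $\lambda$, where $d^{-2}\le\lambda\le1/4$. At every lag, the $(dn)^2\times(dn)^2$ matrix $M$ can be stored to error $\varepsilon$ in $\|\cdot\|_{\rm col}$ with $Cd\lambda^{-1}\log^3d$ bits. At lag $1/(4\lambda)$, error $\varepsilon_0$ requires $cd/\lambda$ bits.*

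Two comments help to interpret these bounds.

1. The memory lower bounds use only the columns of one-site observables. By the upper bounds, all remaining columns cost only a constant factor more in Theorems 5.1 and 5.2.

2. The format of [1] stores $O(r_1^2+dnr_1(r_2+\delta))$ numbers, for ranks $r_1,r_2$ and bandwidth $\delta$. With $O(\log d)$ bits per number, this count must reach order $dt/\log d$ at equilibrium and $dt^2/\log d$ under a mean-field measure, in the stated ranges of $t$. The examples satisfy the finite-range, gap and bounded-basis assumptions of [1]. They are consistent with the error estimate there, whose constants depend on $|\mathcal X|$ and whose ranks may grow.

### 5.2. Proofs of main results

*Proof of Theorems 5.1(a) and 5.2(a).* Apply Lemma 4.1 to the intervals of Proposition 4.3, with $\eta$ small and $\alpha=1/(Cd)$. This uses $C(d/\ell)\ell^{k+1}$ bits, or $C(\ell^k+\log d)$ trajectories. ∎

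*Proof of Theorems 5.1(b) and 5.2(b).* It suffices to treat $n=2$. For larger $n$, attach $n-2$ further uniform spins to each site, resampled together at rate $1/4$.

Take $m=\lfloor\sqrt t/4\rfloor$ in setting (E) and $m=\lfloor t/5\rfloor$ in setting (MF). Suppose first that $m$ is large. Place $b=\lfloor d/L\rfloor\ge1$ independent systems from Proposition 3.2 side by side. Resample any leftover sites uniformly at rate $1/4$. The gap bound is unchanged. Put $\beta=p_0\rho$.

*Memory.* Give each block its own coupling from Lemma 3.1(a). The systems are indexed by $a\in[J]^s$, where $s=bm'\ge cd$. List the corresponding $s$ outputs block by block, and let $y_j(a)$ be the main term of (2) for the $j$th of them. It depends only on $a_1,\dots,a_j$, and changing $a_j$ moves it by at least $\beta$.

Fix a matrix $\widetilde M$ and suppose $\|M^a-\widetilde M\|_{\rm av}\le\varepsilon_0$. For small $\varepsilon_0$, at least $s/2$ of these columns have error at most $\beta/8$. For each such column, $y_j(a)$ lies within $3\beta/8$ of a vector determined by $\widetilde M$. Given $a_1,\dots,a_{j-1}$, at most one value of $a_j$ has this property.

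A single ball therefore covers at most a fraction $2^sJ^{-s/2}$ of the family. The number of bits is at least
$$s\big(\tfrac12\log_2J-1\big)\ge cdm^k .$$

*Samples.* Give one block a coupling from Lemma 3.1(b), and give all other blocks $\nu^0$. By (2), the resulting $bJ$ matrices are at mutual distance at least $\beta/2$ in $\|\cdot\|_{\rm col}$. So an estimate with error $\varepsilon_0<\beta/4$ identifies the system.

Compare the data with those of the system that uses $\nu^0$ everywhere. The sources have the same law, and the paths are independent given the sources. The relative entropy is therefore at most $N\log4$. Fano's inequality gives
$$N\log4+\log2\ge\tfrac23\log(bJ)\ge\tfrac23\big(\log(d/8m)+cm^k\big).$$
For large $m$, this implies $N\ge c(m^k+\log d)$.

*Bounded lags.* It remains to treat $1\le t\le t_0(k)$. Take independent spins, each resampled at rate $1/4$ or $1/2$. The corresponding diagonal entries, $e^{-t/4}$ and $e^{-t/2}$, differ by at least a constant.

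A small ball in $\|\cdot\|_{\rm av}$ contains only choices within Hamming distance $d/4$ of each other. It thus covers at most a fraction $e^{-d/8}$ of the $2^d$ choices, so $cd$ bits are needed.

Among the $d+1$ choices with at most one fast site, each path law has bounded relative entropy with respect to the all-slow one. Fano's inequality gives $N\ge c\log d$ for large $d$, and $N\ge1$ is always necessary. ∎

*Proof of Theorem 5.3.* The lower bound is Theorem 5.1(b) with $t=1/(4\lambda)$.

For the upper bound, note that an entry of $M$ is a moment of four bounded one-site variables, two at each time. It is a sum of products of their joint cumulants. Choose $w=\lceil C\lambda^{-1/2}\log d\rceil$ so that the bound of Lemma 4.4 is at most $\eta/d$.

Suppose the sites of a cumulant have diameter greater than $3w$. They then split into a left and a right group at distance at least $w$. By Lemma 4.4, making the groups independent changes every joint moment by $O(\eta/d)$. The cumulant is therefore $O(\eta/d)$.

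Store to accuracy $\eta/d$ all cumulants of order at most three and diameter at most $3w$. This takes $Cdw^2\log d$ bits. It determines, to error $O(\eta/d)$, every entry whose four sites have diameter greater than $3w$. These entries contribute $O(\eta)$ to the error of a column.

At most $O(w^2)$ entries remain in each column, so accuracy $\eta/w$ suffices for them. Cover $[d]$ by intervals of length at most $8w$ and total length $O(d)$, so that every set of diameter at most $3w$ lies in one of them. For each interval, draw $Cw^2\log(2w)$ independent copies of $(X_0,X_t)$. Record two independent unbiased roundings to $\pm B$ of each univariate basis value; the second rounding handles repeated factors.

By Hoeffding's inequality and a union bound over $O(w^4)$ entries, some draw approximates all entries of the interval to within $\eta/w$. Storing these signs takes $Cdw^2\log(2w)$ bits in total. Since $\log(2w)\le C\log d$, the theorem follows by taking $\eta$ small. ∎

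## 6. Conclusion

For product source measures and unrestricted single-site state spaces, one length governs the worst-case cost of a $k$-cluster transition moment matrix. It is $\ell=\sqrt t$ at equilibrium and $\ell=t$ otherwise. For $1\le\ell\le d$ and fixed columnwise accuracy, $d\ell^k$ bits and $\ell^k+\log d$ trajectories are necessary and sufficient. A spectral gap limits the memory at equilibrium, but it does not do so under a mean-field measure.

Several questions remain. Our examples have $e^{O(\ell)}$ states per site, and we do not know the exponents for polynomially many states or for smooth Langevin dynamics. We have not optimized the dependence on $\varepsilon$, and we make no claim about running time. For a general equilibrium, the optimal memory in spectral norm is open.

## Appendix A. Detailed proofs of the locality estimates

### A.1. Proof of Lemma 4.2

**Step 1: a cutoff operator.** Use the Hoeffding decomposition $L^2(\pi)=\bigoplus_S\mathcal H_S$. Functions in $\mathcal H_S$ depend only on the sites of $S$ and have mean zero in each of them. Set
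$$\chi(j)=\min\{1,(\operatorname{dist}(j,Z)-\kappa)_+/w\},\qquad\Phi(S)=\min_{j\in S}\chi(j),\qquad\Phi(\emptyset)=1 .$$
Let $\Phi$ act on $\mathcal H_S$ as multiplication by $\Phi(S)$. Then $\Phi f=f$. Also $h_i\Phi=0$ for $i\in Z$, so $H\Phi=H'\Phi$.

**Step 2: commutators.** Define the multipliers
$$\Phi_i(S)=\min\Big\{\Phi(S\setminus W_i),\max_{W_i}\chi\Big\},\qquad G_i(S)=\mathbf 1_{S\cap W_i\ne\emptyset}\,\big(\Phi(S)-\Phi_i(S)\big).$$
The operator $h_i$ acts on the tensor factors in $W_i$, and $\Phi_i$ acts on the others, so they commute. Since $h_i$ is self-adjoint and annihilates $\mathcal H_S$ when $S\cap W_i=\emptyset$,
$$[h_i,\Phi]=h_iG_i-G_ih_i .$$

We have $|G_i(S)|\le2\kappa/w$. For nonempty $S$, fix a minimizer $j_S$ of $\chi$ on $S$. Then $G_i(S)=0$ unless $j_S\in W_i$, which holds for at most $2\kappa+1$ values of $i$. Hence
$$\sum_iG_i^2\preceq\gamma^2,\qquad\gamma=2\kappa\sqrt{2\kappa+1}/w .$$
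Write $\mathcal E'(u)=\langle u,H'u\rangle$. Since $h_i^2\preceq2h_i$, the Cauchy–Schwarz inequality gives
$$|\langle e,[H',\Phi]u\rangle|\le\sqrt2\,\gamma\big(\mathcal E'(e)^{1/2}\|u\|+\|e\|\,\mathcal E'(u)^{1/2}\big). \tag{5}$$

**Step 3: an energy estimate.** Assume $\|f\|=1$. Let $\widetilde H$ be either $H$ or $H'$, and put
$$u_s=e^{-sH'}f,\qquad e_s=e^{-s\widetilde H}f-\Phi u_s .$$
Then $e_0=0$ and $\dot e_s=-\widetilde He_s-[H',\Phi]u_s$. From $\widetilde H\succeq H'$ and (5),
$$\frac{d}{ds}\|e_s\|^2\le\gamma^2+2\sqrt2\,\gamma\,\|e_s\|\,\mathcal E'(u_s)^{1/2}.$$
Also $\int_0^t\mathcal E'(u_s)\,ds\le1/2$. So $y=\sup_{s\le t}\|e_s\|$ satisfies $y^2\le\gamma^2t+2\gamma\sqrt t\,y$, and hence $y\le(1+\sqrt2)\gamma\sqrt t$. Adding the bounds for the two choices of $\widetilde H$ gives $\|e^{-tH}f-e^{-tH'}f\|\le5\gamma\sqrt t$. ∎

### A.2. Proof of Lemma 4.4

We use exponential weights in the manner of Combes and Thomas [16], applied to a nested family of projections as in [7].

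**Step 1: a weighted gap.** For $j\ge0$, let $E_j$ be the orthogonal projection in $L^2(\pi)$ onto $\bigcap_{i>j}\ker h_i$. These projections increase from $E_0$, the projection onto constants, to $E_j=I$ for $j\ge d$. Put $\mathsf X=\sum_{j\ge0}(I-E_j)$. It equals $j$ on the range of $E_j-E_{j-1}$.

The operator $h_i$ commutes with $E_j$ for $j<i$, since then $h_iE_j=0$. It also commutes with $E_j$ for $j\ge i+\kappa$, since it commutes with every $h_{i'}$ with $i'>j$. Let $F_i=E_{i+\kappa}-E_{i-1}$ and $Y_i=(\mathsf X-i)F_i$. Then $0\preceq Y_i\preceq\kappa F_i$, and $\mathsf X-Y_i$ commutes with $h_i$.

Since $\theta\kappa\le1$, we have $\|(e^{\pm\theta Y_i}-I)v\|\le2\theta\kappa\|F_iv\|$. Therefore
$$\langle v,e^{\theta\mathsf X}h_ie^{-\theta\mathsf X}v\rangle=\langle h_i^{1/2}e^{\theta Y_i}v,\,h_i^{1/2}e^{-\theta Y_i}v\rangle\ge\tfrac12\langle v,h_iv\rangle-24\,\theta^2\kappa^2\|F_iv\|^2 .$$
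Sum over $i$ and use $\sum_iF_i\preceq\kappa+1$. For mean-zero $v$, the sum is at least $\lambda\|v\|^2/4$. With $W=e^{\theta(\mathsf X-a)}$ and $\bar u=u-\pi(u)$, it follows that
$$\|W\mathcal P_s\bar u\|\le e^{-\lambda s/4}\|W\bar u\|. \tag{6}$$

**Step 2: local energies.** Let $[u]=\|e^{\theta(\mathsf X-a)_+}u\|$, so that
$$\|W\bar u\|\le[u]\le\|u\|+\|W\bar u\|.$$
Since $E_ag_1=g_1$, we have $[g_1]\le1$, and (6) gives $[\mathcal P_tg_1]\le2$. Multiplication by $f_1$ commutes with $h_i$ for $i>a$. It therefore commutes with $(\mathsf X-a)_+=\sum_{j\ge a}(I-E_j)$, and so $[f_1\mathcal P_tg_1]\le2$.

For $r=1,2$, let $u_r$ be either $g_r$ or $f_r\mathcal P_tg_r$. From $h_iE_{i-1}=0$ and (6),
$$\|h_i^{1/2}\mathcal P_su_1\|\le2\sqrt2\,e^{-\theta(i-a)-\lambda s/4}.$$
Reflecting the chain gives the same bound for $u_2$, with $a+w-i$ in place of $i-a$. Hence
$$\int_0^\infty\sum_i\|h_i^{1/2}\mathcal P_su_1\|\,\|h_i^{1/2}\mathcal P_su_2\|\,ds\le\Delta:=16\,d\,\lambda^{-1}e^{-\theta w}. \tag{7}$$

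**Step 3: factorization.** Let $\Gamma(u,v)=\mathcal L(uv)-u\mathcal Lv-v\mathcal Lu$. This is the sum, over all moves, of the rate times the product of the two increments. By Cauchy–Schwarz,
$$\|\Gamma(u,v)\|_{L^1(\pi)}\le2\sum_i\|h_i^{1/2}u\|\,\|h_i^{1/2}v\|.$$
By (7), for every $T$ the function
$$\mathcal P_T(u_1u_2)-\mathcal P_Tu_1\,\mathcal P_Tu_2=\int_0^T\mathcal P_{T-s}\Gamma(\mathcal P_su_1,\mathcal P_su_2)\,ds$$
has $L^1(\pi)$ norm at most $2\Delta$.

Taking $u_r=g_r$ and $T=t$ shows that $\pi\big(f_1f_2\mathcal P_t(g_1g_2)\big)$ is within $2\Delta$ of $\pi(f_1\mathcal P_tg_1\cdot f_2\mathcal P_tg_2)$. Taking $u_r=f_r\mathcal P_tg_r$ and $T\to\infty$ shows that the latter is within $2\Delta$ of $\pi(f_1\mathcal P_tg_1)\,\pi(f_2\mathcal P_tg_2)$. The covariance is thus at most $4\Delta$ in absolute value. ∎
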